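\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Sharp Denoising Rates of\\ Parseval Proximal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can a Parseval proximal neural network (PPNN) of given depth denoise piecewise constant signals?
For signals of length $d$ with at most $k$ jumps, $2\le k\le\sqrt d$, in standard Gaussian noise,
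we determine the order of the best worst-case risk at every depth.
For one layer it is $k\log^{3/2}d$.
The lower bound holds for all Parseval frames, biases and stable activation functions, and it is attained by frame soft shrinkage.
For two or more layers the order is $k\log d$, which is the minimax rate among all estimators.
Both rates improve on the rate $k\log^2d$ of Haar wavelet shrinkage.

The exponent $3/2$ comes from a trade-off between bias and variance that every Parseval frame obeys.
It cannot be detected from the frame coefficients, whose worst-case error is always at least of order $k\log^2d$.
The optimal frame makes these errors cancel in the synthesis.
\end{abstract}

\section{Introduction}

Shrinkage of Haar wavelet coefficients is a classical method for denoising piecewise constant signals.
Let $\Sigma_k$ be the set of all $y\in\R^d$ with $y_j\ne y_{j+1}$ for at most $k$ indices $j$.
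We measure the quality of a denoiser $\Phi\colon\R^d\to\R^d$ by its risk
\[
\RR_k(\Phi)\coloneqq\sup_{y\in\Sigma_k}\E\|\Phi(y+z)-y\|^2,\qquad z\sim\mathcal N(0,I_d).
\]
Since $\Sigma_k$ is a cone, the unit noise level is no restriction.
A jump affects about $\log d$ Haar coefficients, and a threshold of size $\sqrt{\log d}$ costs $\log d$ for each of them.
This gives a risk of order $k\log^2d$, see \cite{DJ94}.
The infimum of $\RR_k$ over all estimators has order $k\log(ed/k)$ for $k\ge2$, see \cite[Thm.~4.1]{GHZ20}.

Hasannasab, Hertrich, Neumayer, Plonka, Setzer and Steidl \cite{HHNPSS20} proposed to learn the transform and to iterate the shrinkage.
Their Parseval proximal neural networks (PPNNs) are concatenations of layers
\begin{equation}\label{eq:layer}
D(x)=T^*\sigma(Tx+b),\qquad T\in\R^{n,d},\quad T^*T=I_d\ \text{ or }\ TT^*=I_n,
\end{equation}
where $\sigma$ acts componentwise by nondecreasing, $1$-Lipschitz functions vanishing at $0$, called stable activation functions.
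They showed that each layer is a proximity operator, and they tested the networks on piecewise constant signals.
One learned orthogonal layer did not outperform the Haar basis, whereas a learned redundant frame did, and more layers gave a further gain.

This raises the question of how much redundancy and depth can gain when the parameters are chosen optimally.
For $2\le k\le\sqrt d$, we prove that the infimum of $\RR_k$ has the following orders:
\[
\begin{array}{l|c}
\text{one layer with orthogonal }T & k\log^2 d\\[0.3ex]
\text{one layer} & k\log^{3/2} d\\[0.3ex]
K\ge2\text{ layers} & k\log d
\end{array}
\]
The last two lines are the main results, see Theorems~\ref{thm:lower}, \ref{thm:one} and~\ref{thm:two}.
The first one is a by-product.
Our networks use only soft shrinkage, have no bias vectors and do not depend on $k$.

Redundant shrinkage has been used for denoising at least since cycle spinning \cite{CD95}.
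The choice of thresholds for general frames was studied in \cite{HM14}.
The usual oracle inequalities for Parseval frames \cite{Ca06,GBL18} bound the error of the signal by the error of its coefficients.
By Theorem~\ref{thm:lower}~ii), no argument of this type can give less than $k\log^2d$.
Among other proximity operators, total variation denoising is rate optimal if the jumps are well separated \cite{GLCS20},
but its risk on $\Sigma_k$ is at least of order $\sqrt{kd}/\log^5d$ for every fixed regularization parameter \cite[Thm.~4.2]{FG18}.
Recently, several classes of $1$-Lipschitz networks were shown to approximate every nonexpansive map \cite{Go26,MFS26}.
These results concern compact sets and growing depth, so they do not determine the risk at a fixed depth on the unbounded set $\Sigma_k$.
We are not aware of an earlier sharp rate for the best Parseval frame on $\Sigma_k$.

Our second layer shifts the frame coefficients by an element of the kernel of the synthesis operator before shrinking them.
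This is modeled on dual certificates in $\ell_1$ minimization and on the auxiliary variable of the split Bregman algorithm,
whose relation to frame shrinkage is due to Setzer \cite{Se11}.
Additional channels for proximal networks appear in \cite{HNS21}.
Here the required channels are found inside $\R^d$.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:lower} contains the lower bounds.
In Section~\ref{sec:steps}, we describe the wavelet coefficients of step functions across scales.
The optimal networks with one and two layers are constructed in Sections~\ref{sec:one} and~\ref{sec:two}.
We close with open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d$ is sufficiently large, and $c,C>0$ as well as the constants in $\lesssim$ and $O(\cdot)$ are absolute.
Let $\chi_\lambda$ be the projection of $\R$ onto $[-\lambda,\lambda]$, let $\chi\coloneqq\chi_1$,
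and let $S_\lambda\coloneqq\mathrm{Id}-\chi_\lambda$ be the soft shrinkage.

It is convenient to allow continuous frames. An \emph{integral layer} is a map
\begin{equation}\label{eq:int}
D(x)=x-\int\chi_{\lambda}(\langle t,x\rangle)\,t\dd\mu(t,\lambda),\qquad\int tt^*\dd\mu\preceq I_d,
\end{equation}
where $\mu$ is a finite measure with bounded support in $\R^d\times[0,\infty)$.
We call $t$ an \emph{atom} with \emph{threshold} $\lambda$.
Convex combinations and direct sums of integral layers are integral layers.
Atoms of threshold $0$, possibly of infinite total measure, can be added without changing $D$.
If then $\int tt^*\dd\mu=I_d$, we have $D(x)=\int S_\lambda(\langle t,x\rangle)\,t\dd\mu$,
and the synthesis operator $s\mapsto\int s\,t\dd\mu$ has norm $1$ on $L_2(\mu)$.

\begin{lemma}\label{lem:finite}
Let $D$ be an integral layer and $\varepsilon>0$.
For every sufficiently small $\lambda>0$, there is a matrix $T$ with $T^*T=I_d$ and
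$\sup_{x\in\R^d}\|D(x)-T^*S_\lambda(Tx)\|\le\varepsilon$.
In particular, $D$ is nonexpansive.
\end{lemma}

\begin{proof}
We have $\chi_\lambda(s)=\frac\lambda2\int_{-1}^1\sgn(s-\lambda r)\dd r$, and the half-spaces of $\R^{d+1}$ form a Vapnik--Chervonenkis class.
By the uniform law of large numbers \cite[Secs.~2.4, 2.6]{VW96}, there are finitely supported measures for which both integrals in \eqref{eq:int} converge to those of $\mu$, the first one uniformly in $x$.
Multiplying these measures by factors tending to $1$ restores the inequality in \eqref{eq:int}.
After absorbing the weights and adding atoms of threshold $0$, we may thus assume that
$D(x)=\sum_iS_{\lambda_i}(\langle t_i,x\rangle)t_i$ with $\sum_it_it_i^*=I_d$.
Let $T$ contain $N_i\coloneqq\max\{1,\lceil\lambda_i^2/\lambda^2\rceil\}$ copies of the row $t_i^*/\sqrt{N_i}$.
Then $T^*S_\lambda T$ has the same form as $D$, with thresholds $\sqrt{N_i}\lambda\in[\lambda_i,\lambda_i+\lambda]$.
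\end{proof}

Hence it suffices to prove the upper bounds for integral layers.

\begin{lemma}\label{lem:gauss}
Let $X$ be a centered, $a$-Lipschitz function of $z$. Then $\E X^2\le a^2$, $\E e^{|X|}\le2e^{a^2/2}$ and
\[
\E(|X|-\lambda)_+^2\le e^{-\lambda^2/(8a^2)}\,\E X^2\qquad\text{for }\lambda\ge4a.
\]
\end{lemma}

\begin{proof}
The first two bounds are standard, see \cite{BLM13}.
For the third one let $a=1$. Then $\PP(|X|>2)\le\E X^2/4\le1/4$, and the Gaussian isoperimetric inequality gives
$\PP(|X|>2+s)\le e^{-s^2/2}\,\PP(|X|>2)$ for $s\ge0$. It remains to integrate.
\end{proof}

For a function $g$ on $\R$, we write $g_{\ell,b}\coloneqq\ell^{-1/2}g((\cdot-b)/\ell)$ and equip the half-plane $\{\ell>0,\,b\in\R\}$ with
$\mathrm d\nu\coloneqq\ell^{-2}\dd b\dd\ell$.
Let $g$ be bounded with $\int g=0$ and $\supp g\subset[-R,R]$.
By Calder\'on's formula \cite[Sec.~2.4]{Da92}, the wavelet transform $T_gy(\ell,b)\coloneqq\langle y,g_{\ell,b}\rangle$ from $L_2(\R)$ to $L_2(\nu)$ satisfies
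\begin{equation}\label{eq:calderon}
T_g^*T_g=c_g\,\mathrm{Id},\qquad
\|T_g^*\|^2=c_g\coloneqq\int_0^\infty|\hat g(\vartheta)|^2\frac{\mathrm d\vartheta}{\vartheta}\lesssim R^2\|g\|_\infty^2.
\end{equation}
For the last bound, use $|\hat g(\vartheta)|\le R^2\|g\|_\infty\vartheta$ if $\vartheta\le1/R$ and Plancherel's theorem otherwise.

We identify the unit vector $e_j\in\R^d$ with $\one_{(j-1,j]}\in L_2(\R)$ and denote the orthogonal projection onto $\R^d$ by $\Pi$.
If $g=V'$ with compactly supported $V$, then
\begin{equation}\label{eq:ends}
\int_{\ell>d}\|\Pi g_{\ell,b}\|^2\dd\nu\le\|g\|^2,\qquad\int_{\ell<1/d}\|\Pi g_{\ell,b}\|^2\dd\nu\le4\|V\|^2,
\end{equation}
because $\int\|\one_{[0,d]}\,g_{\ell,b}\|^2\dd b=d\|g\|^2$ and $\int\langle e_j,g_{\ell,b}\rangle^2\dd b\le4\ell^2\|V\|^2$.

\section{Lower Bounds for One Layer}\label{sec:lower}

Let $u_i\in\R^d$ be unit vectors and $w_i>0$ weights with $\sum_iw_iu_iu_i^*=I_d$.
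For numbers $\lambda_i\ge0$ and $\lambda>0$, put
\[
v(y)\coloneqq\sum_iw_i\lambda_i\sgn\langle u_i,y\rangle\,u_i,\quad
M(y)\coloneqq\sum_{\lambda_i\ge\lambda,\,\langle u_i,y\rangle\ne0}w_iu_iu_i^*,\quad
M_0\coloneqq\sum_{\lambda_i<\lambda}w_iu_iu_i^*.
\]
For signals of large amplitude, $v$ will describe the bias and $M$ the noise that passes the layer.
The next lemma shows that they cannot both be small.

Let $1\le k\le\sqrt d$, $n\coloneqq\lfloor d/(2k)\rfloor$ and $\one_t\coloneqq e_1+\dots+e_t$.
Split $\{1,\dots,2nk\}$ into consecutive blocks $J_1,\dots,J_k$ of length $2n$, draw $t_j\in J_j$ uniformly and independently,
and consider the random staircase $y\coloneqq\sum_j\one_{t_j}\in\Sigma_k$.

\begin{lemma}\label{lem:tradeoff}
There is $c>0$ such that, if $\|M_0\|_F^2\le kd^{1/8}$ and $1\le B\le d^{1/8}$ is an integer, then
\[
\E\|M(y)\|_F^2\ge cBk\log d\qquad\text{or}\qquad\E\|v(y)\|^2\ge c\lambda^2B^{-1}k\log d.
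\]
\end{lemma}

\begin{proof}
Assume that the first inequality fails for a sufficiently small $c$.
We estimate the seminorm $|x|_y\coloneqq\sum_{\langle u_i,y\rangle=0}w_i\lambda_i|\langle u_i,x\rangle|$ on Haar vectors near the jumps in two ways.

1. Let $\ell$ run through the $L\asymp\log d$ powers of two in $[1,d^{1/8}]$, and set
$\psi_{\ell,p}\coloneqq(2\ell)^{-1/2}(2\cdot\one_{p+\ell}-\one_p-\one_{p+2\ell})$.
For each $s$, the vectors with $p\equiv s\bmod2\ell$ are orthonormal.
Averaging over $s$ gives
\begin{equation}\label{eq:bessel}
\sum_{\ell,p}(2\ell)^{-1}\langle\psi_{\ell,p},A\psi_{\ell,p}\rangle^2\le\|A\|_F^2,\qquad A\in\R^{d,d}.
\end{equation}
For a function $f$ of $\psi$ and $y$, let $[f]\coloneqq\E\sum(2\ell)^{-1}f(\psi_{\ell,p},y)$.
Here the sum runs over all $(\ell,p)$ with $t_j\le p<t_j+B\ell$ for some $t_j$ in the left half of its block.
Since $3B\ell\le n$, we have $m\coloneqq[1]=kLB/4$, and a given pair $(\ell,p)$ occurs with probability at most $Bd^{1/8}/(2n)$.
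Thus \eqref{eq:bessel} yields
\[
[\langle\psi,M(y)\psi\rangle^2]\le m/16,\qquad[\langle\psi,M_0\psi\rangle^2]\le Bkd^{1/4}/(2n)\le m/16.
\]
For unit vectors $\psi$, we have $|\langle u_i,\psi\rangle|\ge\langle u_i,\psi\rangle^2$ and hence
$|\psi|_y\ge\lambda\bigl(1-\langle\psi,(M(y)+M_0)\psi\rangle\bigr)$.
By the Cauchy--Schwarz inequality, $[\,|\psi|_y]\ge\lambda m/2$.

2. For $t\in J_j$, let $y'\coloneqq y+\one_t-\one_{t_j}$ be the staircase with the $j$-th jump moved to $t$.
Each index $i$ contributes a nonnegative term to $\langle v(y')-v(y),y'-y\rangle$.
Keeping those with $\langle u_i,y\rangle=0$, we get
\[
|\one_t-\one_{t_j}|_y\le\langle v(y')-v(y),y'-y\rangle.
\]
Each $\psi_{\ell,p}$ in the sum is a combination of three vectors $\one_t-\one_{t_j}$ with $0\le t-t_j\le3B\ell$.
We apply the triangle inequality and sum the geometric series over $\ell\ge|t-t_j|/(3B)$ to obtain
\[
[\,|\psi|_y]\lesssim B^{3/2}\,\E\sum_j\sum_{t\in J_j\setminus\{t_j\}}\frac{\langle v(y')-v(y),y'-y\rangle}{|t-t_j|^{3/2}}
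=2B^{3/2}\,\E\sum_j\sum_{t\in J_j\setminus\{t_j\}}\frac{\langle v(y),\one_{t_j}-\one_t\rangle}{|t-t_j|^{3/2}}.
\]
The equality follows by exchanging $t$ and $t_j$.
By Hardy's inequality, $\sum_t|t-t_j|^{-2}\langle v,\one_{t_j}-\one_t\rangle^2\le4\|v|_{J_j}\|^2$.
Therefore the Cauchy--Schwarz inequality gives
$[\,|\psi|_y]\lesssim B^{3/2}\sqrt{k\log d}\;\E\|v(y)\|$.
Comparison with Step~1 proves the second inequality.
\end{proof}

\begin{thm}\label{thm:lower}
Let $1\le k\le\sqrt d$, and let $D$ be a layer \eqref{eq:layer}, where each component may have its own stable activation function.
\begin{itemize}
\item[i)] It holds that $\RR_k(D)\gtrsim k\log^{3/2}d$.
\item[ii)] If $T^*T=I_d$, then $\sup_{y\in\Sigma_k}\E\|\sigma(T(y+z)+b)-Ty\|^2\gtrsim k\log^2d$.
In particular, $\RR_k(D)\gtrsim k\log^2d$ for orthogonal $T$.
\end{itemize}
\end{thm}

\begin{proof}
A matrix with orthonormal rows can be completed to an orthogonal one, using the activation function $0$ on the new rows.
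So let $T^*T=I_d$.
Since $\|T^*\|=1$, we may assume in both parts that $r\coloneqq\RR_k(D)\le k\log^2d$.
Writing the nonzero rows as $\sqrt{w_i}\,u_i^*$, we have
\[
D(x)=x-\sum_iw_i\rho_i(\langle u_i,x\rangle)u_i,\qquad
\rho_i(s)\coloneqq s-\sigma_i(\sqrt{w_i}\,s+b_i)/\sqrt{w_i},\quad0\le\rho_i'\le1.
\]
Let $\bar\rho_i(s)\coloneqq\E\rho_i(s+z_1)$.
Bessel's inequality for $1,z_1,\dots,z_d$ and Gaussian integration by parts give, for all $y\in\Sigma_k$,
\begin{equation}\label{eq:chaos}
\Bigl\|\sum_iw_i\bar\rho_i(\langle u_i,y\rangle)u_i\Bigr\|^2+\Bigl\|\sum_iw_i\bigl(1-\bar\rho_i'(\langle u_i,y\rangle)\bigr)u_iu_i^*\Bigr\|_F^2\le r.
\end{equation}
Take the difference of the first sum at $a\one_t$ and $-a\one_t$, and pair it with $\one_t$.
The result is a sum of nonnegative terms that stays bounded as $a\to\infty$.
Since the $\one_t$ span $\R^d$, every $\bar\rho_i$ is bounded, i.e., $\lambda_i\coloneqq\frac12\int\rho_i'<\infty$.
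This implies $\bar\rho_i'(s)\to0$ as $|s|\to\infty$ and $\bar\rho_i'(0)\le\PP(|z_1|\le\lambda_i)$.

Choose $\lambda\coloneqq\frac14\sqrt{\log d}$, so that $\PP(|z_1|>\lambda)\ge d^{-1/20}$.
The Frobenius norm is monotone on positive semidefinite matrices.
Hence \eqref{eq:chaos} at $y=0$ gives $\|M_0\|_F^2\le rd^{1/10}\le kd^{1/8}$.
Applying \eqref{eq:chaos} to $\pm ay$ and letting $a\to\infty$, we obtain $\|v(y)\|^2\le r$ and $\|M(y)\|_F^2\le r$.
Now i) follows from Lemma~\ref{lem:tradeoff} with $B=\lceil\sqrt{\log d}\,\rceil$.

By the same limit, the supremum in ii) is at least $\sum_{\langle u_i,y\rangle\ne0}w_i\lambda_i^2\ge\lambda^2\tr M(y)$.
Apply Lemma~\ref{lem:tradeoff} with $B=1$ to the thresholds $\one_{\{\lambda_i\ge\lambda\}}$ and the level $1$.
For this choice, both $\|v(y)\|^2$ and $\|M(y)\|_F^2$ are at most $\tr M(y)$.
Thus $\E\tr M(y)\gtrsim k\log d$.
\end{proof}

\section{Wavelet Coefficients of Step Functions}\label{sec:steps}

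We write $y\in\Sigma_k$ as $y=\sum_ia_i\one_{(-\infty,t_i]}$ with at most $k+2$ \emph{jump points} $t_i$.
For a compactly supported Lipschitz function $V$,
\begin{equation}\label{eq:coef}
T_{V'}y(\ell,b)=\sqrt\ell\,\sum_ia_iV\Bigl(\frac{t_i-b}{\ell}\Bigr).
\end{equation}
For a nonempty set $G$ of jump points, let $t_G\coloneqq\min G$, and let $\gap G\in(0,\infty]$ be its distance to the other jump points.
We call $G$ a \emph{cluster} if $\gap G>\diam G$. Put
\[
\xi\coloneqq\frac{t_G-b}{\ell},\qquad
\alpha_G\coloneqq\ell^{1/2}\sum_{t_i\in G}a_i,\qquad
\beta_G\coloneqq\ell^{-1/2}\sum_{t_i\in G}a_i(t_i-t_G).
\]
If $V$ is affine on $[\xi,\xi+\diam G/\ell]$, then $G$ contributes
\begin{equation}\label{eq:two}
\alpha_GV(\xi)+\beta_GV'(\xi)
\end{equation}
to \eqref{eq:coef}.
Let $A_G(\ell)$ and $A_G'(\ell)$ be the largest and the second largest of the three numbers $|\alpha_G|,|\beta_G|,1$.
For $P\ge10$, the cluster is called \emph{$P$-regular at scale $\ell$} if
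\[
q_G(\ell)\coloneqq\min\Bigl\{\frac{\ell}{\diam G},\ \frac{\gap G}{\ell},\ \frac{A_G(\ell)}{A_G'(\ell)}\Bigr\}>P.
\]
It is then a \emph{step}, a \emph{spike} or \emph{negligible}, according to whether $A_G$ equals $|\alpha_G|$, $|\beta_G|$ or $1$.
Let $I_G(P)$ be the set of scales at which $G$ is a $P$-regular spike.
For $R\ge1$, let $E(R,P)$ be the set of all $(\ell,b)$ such that some jump point within distance $R\ell$ of $b$ lies in no cluster that is $P$-regular at scale $\ell$.
Sets of scales are measured by $\mathrm d\ell/\ell$.

\begin{lemma}\label{lem:cluster}
\begin{itemize}
\item[i)] There are $O(k)$ clusters. Any two are disjoint or nested, and $G\subsetneq G'$ implies $\gap G\le\diam G'$.
In particular, clusters that are $P$-regular at the same scale $\ell$ have distance greater than $P\ell$.
\item[ii)] The set $I_G(P)$ is an interval, $I_G(10)\setminus I_G(P)$ has measure $O(\log P)$, and $\int_{q_G>1}q_G^{-1}\dd\ell/\ell\lesssim1$.
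\item[iii)] It holds that $\nu(E(R,P))\lesssim kR\log P$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $G'$ meets both $G$ and its complement, then $\gap G\le\diam G'$.
For two clusters this cannot hold in both directions.
A family of nonempty, pairwise nested or disjoint subsets of $k+2$ points has at most $2(k+2)$ members.

ii) For each of the three types, $q_G$ is the minimum of four functions $a\ell^s$ with $a\in(0,\infty]$ and $|s|\in\{\frac12,1\}$.
All claims follow from this.

iii) At scale $\ell$, split the jump points into groups at all spacings greater than $P\ell$.
Consider a group of diameter at least $\ell/P$, with inner spacings $g\le P\ell$.
Then $\sum_g\min\{1,Pg/\ell\}\ge1$, so that its $R\ell$-neighborhood has length at most $4R\ell\sum_g\min\{1,Pg/\ell\}$.
Since $\int_{g/P}^\infty\min\{1,Pg/\ell\}\dd\ell/\ell=1+2\log P$, these groups contribute $O(kR\log P)$.
Every other group is a cluster whose neighborhood has length at most $3R\ell$.
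It is $P$-regular unless $A_G\le PA_G'$, which happens on a set of scales of measure $O(\log P)$.
\end{proof}

A spike produces the same pattern $\varsigma(\xi)$ of clipped coefficients at all scales in $I_G(P)$.
The synthesis of such a pattern behaves like a multiple of $|t-t_G|^{-1/2}$ on either side of $t_G$.
For functions $\varsigma$ and $g$, the two factors are
\[
\theta^\pm(\varsigma,g)\coloneqq\int_0^\infty F(\pm r)\,r^{-1/2}\dd r,\qquad F(r)\coloneqq\int\varsigma(\xi)g(r+\xi)\dd\xi.
\]

\begin{lemma}\label{lem:spike}
Fix $y$, an interval $J\subset[1/d,d]$ and nonincreasing functions $\pi_G\colon(0,\infty)\to[0,1]$.
There are $Z^\pm\in L_2(\R)$ with $\|Z^\pm\|^2\lesssim k\log d$ and the following property.
Let $R\ge1$ and $P\ge10R$, and let $\varsigma,g$ be bounded and supported in $[-R/2,R/2]$, with $|\varsigma|\le2$ and $\int g=0$. Then
\begin{equation}\label{eq:field}
s(\ell,b)\coloneqq\sum_G\sgn(\beta_G)\,\pi_G(\ell)\,\one_{I_G(P)\cap J}(\ell)\,\varsigma\Bigl(\frac{t_G-b}{\ell}\Bigr)
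\end{equation}
satisfies
$\|T_g^*s-\theta^+Z^+-\theta^-Z^-\|^2\lesssim kR^3\|g\|_\infty^2\log P$.
Moreover, $|\theta^\pm|^2\lesssim R^3\|g\|_\infty^2$.
\end{lemma}

\begin{proof}
By averaging over level sets, we may assume that the $\pi_G$ are indicator functions of intervals.
We absorb these intervals and $J$ into $I_G(\cdot)$ and set
\[
Z^\pm(t)\coloneqq\sum_G\sgn(\beta_G)\,|t-t_G|^{-1/2}\,\one_{I_G(10)}\bigl(\pm(t-t_G)\bigr).
\]
By Lemma~\ref{lem:cluster}~i), the sets $\{t:10\diam G\le|t-t_G|\le\gap G/10\}$ are pairwise disjoint.
This gives the bound on $Z^\pm$.

Normalize $g$ by $\|g\|_\infty=1/(2R^2)$. Then $|F|\le R^{-1}\one_{[-R,R]}$ and $|\theta^\pm|\le2R^{-1/2}$.
If $I_G(P)$ has the endpoints $\ell_1<\ell_2$, the contribution of $G$ to $T_g^*s$ at $t_G\pm\tau$, $\tau>0$, is $\sgn\beta_G$ times
\[
\int_{\ell_1}^{\ell_2}\ell^{-3/2}F\Bigl(\frac{\pm\tau}\ell\Bigr)\dd\ell
=\tau^{-1/2}\int_{\tau/\ell_2}^{\tau/\ell_1}\frac{F(\pm r)}{\sqrt r}\dd r
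=\theta^\pm\tau^{-1/2}\one_{RI_G(P)}(\tau)+O\Bigl(\frac{f_{G,1}+f_{G,2}}{\sqrt R}\Bigr),
\]
where $f_{G,i}\coloneqq(R\ell_i)^{-1/2}\one_{\{|t-t_G|\le R\ell_i\}}$.
Both $RI_G(P)$ and $I_G(10)$ lie in $[10\diam G,\gap G/10]$, and their symmetric difference has measure $O(\log P)$.
Hence the sum of the main terms differs from $\theta^+Z^++\theta^-Z^-$ by $O(kR^{-1}\log P)$ in squared norm.

The functions $f_{G,i}$ of disjoint clusters have disjoint supports.
Along a chain of nested clusters, their radii grow by factors of at least $100$, so that their inner products decay geometrically.
Thus $\|\sum_Gf_{G,i}\|^2\lesssim k$.
\end{proof}

For $g=V'$ and $\varsigma=\sgn V'$, the sum $\theta^++\theta^-$ equals
\[
\Theta(V)\coloneqq\iint\frac{V'(t)\sgn V'(\xi)}{|t-\xi|^{1/2}}\dd t\dd\xi.
\]
We need nonnegative functions $V$ for which it vanishes.

\begin{example}\label{ex:M}
For $\eta\in(0,1]$, let $U_\eta$ be the even, piecewise linear function with nodes $0,\pm1,\pm(1+\eta)$ given by
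$U_\eta(0)=1-\eta$, $U_\eta(1)=1$ and $U_\eta(t)=0$ for $t\ge1+\eta$.
Since $U_1'=\sgn U_1'$ and the kernel $|t|^{-1/2}$ is positive definite, $\Theta(U_1)>0$.
As $\eta\to0$, the measure $U_\eta'\dd t$ tends weakly to $\delta_{-1}-\delta_1$, and $|\cdot|^{-1/2}*\sgn U_\eta'$ tends uniformly to the continuous odd function
$f(t)=\int_{-1}^1\sgn(\xi)|t-\xi|^{-1/2}\dd\xi$.
Hence $\Theta(U_\eta)\to-2f(1)=4\sqrt2-8<0$.
We fix $\eta_0$ with $\Theta(U_{\eta_0})<0$.
\end{example}

\section{Optimal Frame Soft Shrinkage}\label{sec:one}

To match Lemma~\ref{lem:tradeoff}, a step should activate all atoms of scale $\ell$ within distance about $B\ell$, with the same sign.
Since the atoms have mean zero, their shrinkage errors then almost cancel.
We achieve this by adding low, wide tent functions to $U_\eta$.

Let $B\ge1$ and $\eta\in[\eta_0,1]$, and let $\varrho\ge100$ be a large absolute constant.
Take independent random variables $\tau_m,\zeta_m,\omega_m$, $m\ge1$, where $\tau_m,\zeta_m$ are uniform on $[1,2]$
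and $\omega_m$ has the symmetric triangular density on $[-\frac14,\frac14]$.
Starting with $B_0\coloneqq1$, $s_0\coloneqq0$ and $W_0\coloneqq U_\eta$, define
\[
B_m\coloneqq\varrho^{\tau_m}B_{m-1},\qquad s_m\coloneqq s_{m-1}+B_m\omega_m,\qquad
W_m(t)\coloneqq\one_{\{B_m\le B\}}\frac{\zeta_m}{B_m^2}\Bigl(1-\frac{|t-s_m|}{B_m}\Bigr)_+.
\]
Let $V_m\coloneqq\sum_{n\ge m}W_n$ and $V\coloneqq V_0$, and let $\bar m$ be the largest $m$ with $B_m\le B$.
Then $B_{\bar m}\ge B/\varrho^2$, and $|s_n-s_m|\le B_n/3$ for $m<n$.
For large $\varrho$, the following hold almost everywhere on $\supp W_m$:
\begin{equation}\label{eq:dom}
\sgn V_m'=\sgn W_m',\qquad|V_m'|\ge\tfrac{\eta_0}2B_m^{-3},\qquad
V_m\ge V_{m+1}\ge W_{m+1}\ge\tfrac12B_{m+1}^{-2}\ \text{ if }m<\bar m.
\end{equation}
Further, $V_m$ and $V_m'$ are uniformly bounded in $L_\infty$ and $L_2$, and $c_{V'}\asymp1$ since $g\mapsto\sqrt{c_g}$ is a norm.

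The tents of an atom near a cluster $G$ may also reach other jump points.
In the original coordinates, their widths and centers follow the Markov chain
$L_j=\varrho^{\tau_j}L_{j-1}$, $x_j=x_{j-1}+L_j\omega_j$.
By \eqref{eq:coef}, the jump points outside $G$ contribute
\[
\gamma(\ell)\coloneqq\ell^{5/2}\sum_{j\ge1,\ L_j\le B\ell}\zeta_jc_j,\qquad
c_j\coloneqq L_j^{-2}\sum_{t_i\notin G}a_i\Bigl(1-\frac{|t_i-x_j|}{L_j}\Bigr)_+.
\]
The next lemma says that $\gamma$ passes from negligible to dominant essentially only once.

\begin{lemma}\label{lem:far}
For every cluster $G$, there is a nonincreasing function $\pi_G\colon(0,\infty)\to[0,1]$ with the following property.
For each $P\ge10$, there is $e_G\ge0$ with $\int e_G(\ell)\dd\ell/\ell\lesssim\log P$ such that
\[
\PP\bigl(|\gamma(\ell)|\le A_G(\ell)/P\bigr)\ge\pi_G(\ell)-e_G(\ell),\qquad
\PP\bigl(|\gamma(\ell)|\ge PA_G(\ell)\bigr)\ge1-\pi_G(\ell)-e_G(\ell),
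\]
whenever $\ell<\gap G/P$ and the initial state satisfies $L_0,|x_0-t_G|\le P\ell/4$.
\end{lemma}

\begin{proof}
If $\gap G=\infty$, then $\gamma=0$ and we take $\pi_G=1$. So let $\gap G<\infty$.

1. Suppose that $L_0,|x_0-t_G|\le\delta\gap G$ with $\delta\le1/4$.
Then $|x_j-t_G|\le\delta\gap G+L_j/3$, so that $c_j=0$ unless $L_j\ge\gap G/2$.
We couple two such chains.
Given $h\ge\delta\gap G$, run each of them until its width first exceeds $h$.
The values of $\log_\varrho L$ then differ by less than $2$.
Hence the widths can be made equal after three more steps, with probability at least $c$.
The centers then differ by at most this common width, and a fourth step makes the states equal with probability at least $1-4/\varrho$.
In any case both widths stay below $\varrho^{10}h$, and a failed attempt is repeated with $\varrho^{10}h$ in place of $h$.
Thus the chains merge before reaching the width $\gap G/2$, except with probability $C\delta^c$.

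Consequently, the law of the sequence of states with $L_j\ge\gap G/2$ has a limit as $\delta\to0$,
and it is within total variation distance $C\delta^c$ of this limit.
For $\delta=P\ell/(4\gap G)$, this error has a bounded integral over $\ell<\gap G/P$.
So we may work with the limit law.

2. Condition on all $(L_j,x_j)$, and let $S(\ell)$ be the $L_2$ norm of $\ell^{-5/2}\gamma(\ell)$ with respect to the $\zeta_j$.
Let $\ell\le\ell'$.
The sum for $\ell'$ has at most $1+\log(\ell'/\ell)$ additional terms, and each of its coefficients satisfies $|c_j|\le\sqrt{12}\,S(\ell')$.
Hence $S(\ell)\le8(\ell'/\ell)S(\ell')$.
Since $A_G(\ell')\le(\ell'/\ell)^{1/2}A_G(\ell)$, the ratio $r(\ell)\coloneqq\ell^{5/2}S(\ell)/A_G(\ell)$ fulfills
$r(\ell')\ge\frac18(\ell'/\ell)\,r(\ell)$.
With $\ell^*\coloneqq\inf\{\ell:r(\ell)\ge1\}\in(0,\infty]$, we obtain
\[
r(\ell)\le8\ell/\ell^*\quad\text{for }\ell<\ell^*,\qquad r(\ell)\ge\ell/(8\ell^*)\quad\text{for }\ell>\ell^*.
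\]
In the first case, Markov's inequality gives $\PP(|\gamma|>A_G/P)\lesssim P\ell/\ell^*$.
A nonzero linear form $X$ in independent uniform variables satisfies $\PP(|X|\le\varepsilon\|X\|_{L_2})\lesssim\varepsilon$, see \cite[Thm.~8]{CW01}.
In the second case, this gives $\PP(|\gamma|<PA_G)\lesssim P\ell^*/\ell$.
Finally, $\int\min\{1,P\ell/\ell^*,P\ell^*/\ell\}\dd\ell/\ell\lesssim\log P$.
Removing the conditioning proves the claim with $\pi_G(\ell)\coloneqq\PP(\ell^*>\ell)$.
\end{proof}

\begin{proposition}\label{prop:bias}
Let $J\coloneqq[1/d,d]$. For every $B\ge1$, there is $\eta\in[\eta_0,1]$ such that, for all $k\ge1$ and $y\in\Sigma_k$,
\[
v\coloneqq\E\,T_{V'}^*\bigl(\one_J(\ell)\,\chi(T_{V'}y)\bigr)\qquad\text{satisfies}\qquad\|v\|^2\lesssim k\bigl(1+B^{-1}\log d\bigr).
\]
\end{proposition}

\begin{proof}
1. First, we decompose $v$.
Fix $m,n\ge0$, put $N\coloneqq\max\{m,n\}$, and write $\tilde f\coloneqq f(\cdot+s_m)$. Let
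\[
r_m\coloneqq\one_J(\ell)\bigl(\chi(T_{\tilde V_m'}y)-\chi(T_{\tilde V_{m+1}'}y)\bigr),\qquad
\varsigma_m\coloneqq\sgn\tilde V_m'-\sgn\tilde V_{m+1}'.
\]
Both are bounded by $2$.
The function $\varsigma_m$ is supported in $[-2B_m,2B_m]$, and $r_m(\ell,b)=0$ unless a jump point lies within $2B_m\ell$ of $b$.
Let $\FF$ be generated by all random variables of index at most $N+1$, except $\omega_1,\dots,\omega_m$.
By \eqref{eq:dom}, $\varsigma_m$ is $\FF$-measurable.
Given $\FF$, the function $r_m$ depends only on variables of index greater than $N+1$, and $\tilde W_n$ depends only on $\omega_1,\dots,\omega_m$.
Telescoping in $m$ and substituting $b+\ell s_m$ for $b$ therefore gives
\[
v=\sum_{m,n}\E\,T_{g_{mn}}^*r_{mn},\qquad g_{mn}\coloneqq\E[\tilde W_n'\,|\,\FF],\quad r_{mn}\coloneqq\E[r_m\,|\,\FF].
\]
The function $g_{mn}$ has mean zero and is supported in $[-2B_N,2B_N]$. Moreover,
\begin{equation}\label{eq:g}
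\|g_{mn}\|_\infty\lesssim B_n^{-1}B_N^{-2},\qquad
|\theta_{mn}^\pm|\lesssim B_n^{-1}B_N^{-1/2},\quad\text{where }\theta_{mn}^\pm\coloneqq\theta^\pm(\varsigma_m,g_{mn}).
\end{equation}
For $n\ge m$, the first bound is clear.
For $n<m$, it follows from $\|W_n\|_{L_1}\lesssim B_n^{-1}$, since the density of $B_m\omega_m$ is $16B_m^{-2}$-Lipschitz.
The second bound is a consequence of the first.
The constants in \eqref{eq:g} do not depend on $\varrho$.

2. Next, we choose $\eta$.
By telescoping and the symmetry of the $\omega_m$, we have $\sum_{m,n}\E\theta_{mn}^\pm=\frac12\E\Theta(V)$.
By \eqref{eq:g}, the terms with $N\ge1$ contribute $O(\varrho^{-1/2})$.
On $\supp U_\eta$, it holds that $\varsigma_0=\sgn U_\eta'-\sgn W_1'$ and $\E\sgn W_1'=O(1/\varrho)$.
Hence $\E\Theta(V)=\Theta(U_\eta)+O(\varrho^{-1/2})$, uniformly in $B$ and $\eta\in[\eta_0,1]$.
By dominated convergence, $\E\Theta(V)$ is continuous in $\eta$.
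If $\varrho$ is large enough, Example~\ref{ex:M} thus provides $\eta$ with
\begin{equation}\label{eq:zero}
\sum_{m,n}\E\theta_{mn}^+=\sum_{m,n}\E\theta_{mn}^-=0.
\end{equation}

3. Now we condition on $\FF$ and assume that $m<\bar m$, which is an event in $\FF$.
Let $P\coloneqq\varrho^{10(N+1)}$, and let $s$ be given by \eqref{eq:field} with $\varsigma=\varsigma_m$ and the $\pi_G$ of Lemma~\ref{lem:far}.
We claim that
\begin{equation}\label{eq:claim}
\|r_{mn}-s\|_{L_2(\nu)}^2\lesssim kB_N\log P.
\end{equation}
By Lemma~\ref{lem:cluster}~iii), the set $E(2B_m,P)$ can be discarded.
It remains to consider $\ell\in J$ and $b$ within $2B_m\ell$ of a $P$-regular cluster $G$.

Let us exclude that a node of some $\tilde W_j$, $j\ge m$, lies in $[\xi,\xi+1/q_G]$.
For $j\le N+1$, this removes a set of $\xi$ of length $O((N+1)/q_G)$.
For $j>N+1$, it removes an event of probability $O(\sum_jB_j^{-1}/q_G)=O(1/q_G)$.
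By \eqref{eq:two}, the two arguments of $\chi$ in $r_m$ are then
\[
\alpha_G\tilde V_i(\xi)+\beta_G\tilde V_i'(\xi)+\gamma(\ell),\qquad i=m,\,m+1.
\]
Here $\gamma$ belongs to the chain started at $(\ell B_{N+1},\,b+\ell(s_{N+1}-s_m))$,
since $\tilde W_m,\dots,\tilde W_{N+1}$ reach no jump point outside $G$.
This initial state satisfies the assumption of Lemma~\ref{lem:far}.

If $\xi\notin\supp\tilde W_m$, then $r_m=s=0$. If $G$ is negligible, then $s=0$ and $|r_m|\lesssim1/q_G$.
Otherwise, we use \eqref{eq:dom} and $B_{m+1}^3\le P^{3/5}$ to distinguish three cases.
\begin{itemize}
\item If $|\gamma|\ge PA_G$, both arguments exceed $1$ in modulus and have the sign of $\gamma$. So $r_m=0$.
\item If $|\gamma|\le A_G/P$ and $G$ is a step, the same holds with the sign of $\alpha_G$. So $r_m=0$.
\item If $|\gamma|\le A_G/P$ and $G$ is a spike, both exceed $1$ in modulus and have the signs of $\beta_G\tilde V_i'(\xi)$.
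So $r_m=\sgn(\beta_G)\varsigma_m(\xi)$.
\end{itemize}
By Lemma~\ref{lem:far}, we get $|r_{mn}-s|\lesssim e_G(\ell)+1/q_G(\ell)$ for the remaining $\xi$, which satisfy $|\xi|\le3B_m$.
Since $r_{mn}-s$ is bounded, integration and Lemma~\ref{lem:cluster}~i),~ii) yield \eqref{eq:claim}.

4. Let $Z^\pm$ be given by Lemma~\ref{lem:spike}. They are deterministic and independent of $m,n$.
Put $\Delta_{mn}\coloneqq T_{g_{mn}}^*r_{mn}-\theta_{mn}^+Z^+-\theta_{mn}^-Z^-$, so that $v=\sum_{m,n}\E\Delta_{mn}$ by \eqref{eq:zero}.
By \eqref{eq:calderon} and \eqref{eq:g}, we have $\|T_{g_{mn}}^*\|\lesssim B_n^{-1}B_N^{-1}$.
For $m<\bar m$, we conclude from \eqref{eq:claim} and Lemma~\ref{lem:spike} with $R=4B_N$ that
\[
\|\Delta_{mn}\|\lesssim B_n^{-1}\bigl(k(N+1)/B_N\bigr)^{1/2}.
\]
As $B_j\ge\varrho^j$, these bounds sum to $O(\sqrt k)$.
For $m=\bar m$, we use $\|r_{mn}\|^2\lesssim kB_m\log d$ and $\|Z^\pm\|^2\lesssim k\log d$ to get
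$\|\Delta_{mn}\|\lesssim B_n^{-1}(kB^{-1}\log d)^{1/2}$, which is summable in $n$.
For $m>\bar m$, we have $\Delta_{mn}=0$.
\end{proof}

\begin{thm}\label{thm:one}
For every $B\ge1$, there is an integral layer $D_B$ such that, for all $k\ge1$ and $y\in\Sigma_k$,
\begin{align*}
\|\E D_B(y+z)-y\|^2&\lesssim k\bigl(\log d+B^{-1}\log^2d+B\bigr),\\
\E\|D_B(y+z)-\E D_B(y+z)\|^2&\lesssim kB\log d.
\end{align*}
In particular, there are $\lambda>0$ and $T$ with $T^*T=I_d$ such that $\RR_k(T^*S_\lambda T)\lesssim k\log^{3/2}d$ for all $k\ge1$.
\end{thm}

\begin{proof}
Take the atoms $t=\Pi(V')_{\ell,b}$, where $\mu$ is the product of $\nu$ and the law of $V$, divided by $\E c_{V'}\asymp1$.
They are bounded and satisfy $\int tt^*\dd\mu=I_d$ by \eqref{eq:calderon}.
Let $D^\lambda$ be the integral layer with threshold $\lambda$ for $\ell\in[1/d,d]$ and $0$ otherwise.
Let $\lambda_1\coloneqq C\sqrt{\log d}$ with large $C$, and let $D_B$ be the average of $D^\lambda$ over $\lambda\in[\lambda_1,2\lambda_1]$.
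Proposition~\ref{prop:bias}, applied to $y/\lambda$, gives
\[
\|D_B(y)-y\|^2\lesssim k\bigl(\log d+B^{-1}\log^2d\bigr).
\]
Call an atom with $\ell\in[1/d,d]$ active if $\langle t,y\rangle\ne0$.
By \eqref{eq:coef}, the active atoms have measure $O(kB\log d)$.
We estimate $\E\|D^\lambda(y+z)-D^\lambda(y)\|^2$ by the coefficients.
The active atoms contribute $O(kB\log d)$, and those of threshold $0$ contribute $O(1)$ by \eqref{eq:ends}.
The others contribute at most $de^{-c\lambda_1^2}\le1$ by Lemma~\ref{lem:gauss}.
This proves the variance bound.

The average $\bar\chi$ of the $\chi_\lambda$ is odd and has a $\lambda_1^{-1}$-Lipschitz derivative.
Hence $\E\bar\chi(\langle t,y+z\rangle)-\bar\chi(\langle t,y\rangle)$ is $O(1/\lambda_1)$ for active atoms and vanishes if $\langle t,y\rangle=0$.
Thus $\|\E D_B(y+z)-D_B(y)\|^2\lesssim kB$, which completes the bias bound.
For the last claim, take $B=\sqrt{\log d}$ and apply Lemma~\ref{lem:finite}.
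\end{proof}

\section{Optimal Networks with Two Layers}\label{sec:two}

For $B=\log d$, the bias of $D_B$ is already of optimal order, and its remaining noise can be removed by a threshold of size $\sqrt{\log\log d}$.
Doing this with the Haar basis would lose a factor $\log\log d$.
To avoid the loss, the first layer records the positions and signs of the steps in the finest Haar coefficients, most of which the signal does not use.
The second layer reads this record and erases it.

\begin{thm}\label{thm:two}
There are $\lambda>0$ and matrices with $T_1^*T_1=T_2^*T_2=I_d$ such that the PPNN
$\Phi=(T_2^*S_\lambda T_2)\circ(T_1^*S_\lambda T_1)$ satisfies $\RR_k(\Phi)\lesssim k\log d$ for all $k\ge1$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:finite}, it suffices to construct two integral layers.
One step of the orthogonal Haar transform maps a signal with $k$ jumps to a signal of half the length with at most $2k$ jumps,
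and a vector with at most $k+1$ nonzero entries. For odd length, the latter includes the unpaired component.
After renaming, we have to denoise $Y=(y,p)\in\R^d\times\R^{d'}$, where $d'\in\{d,d+1\}$, $y\in\Sigma_k$, and $p$ has at most $k$ nonzero entries.

By Example~\ref{ex:M}, there is $\eta\in(\eta_0,1)$ with $\Theta(U_\eta)=0$.
Let $U$ be the positive multiple of $U_\eta$ for which $u\coloneqq U'$ has $c_u=1$.
With a large constant $C$, put
\[
\lambda\coloneqq\lceil C\sqrt{\log\log d}\,\rceil,\quad R\coloneqq2^{\lambda+3},\quad P\coloneqq\log^{10}d,\quad
\delta\coloneqq1/\log d,\quad J\coloneqq[4,2^{-\lambda-1}d].
\]
Note that $\log P\le R$ and that every fixed power of $R$ is $o(\log d)$.

1. We begin with localized elements of the kernel of $T_u^*$.
For $r\ge0$, let $\varphi_r\coloneqq U*(2^rU(2^r\cdot))/\|U\|^2$.
These functions are even, uniformly bounded and supported in $[-4,4]$, and $0\le\varphi_0\le\varphi_0(0)=1$.
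Hence $\Psi(\xi)\coloneqq\sum_{r=1}^\lambda\varphi_0(2^{-r}\xi)$ satisfies
\begin{equation}\label{eq:Psi}
\Psi(0)=\lambda,\qquad|\Psi'(\xi)|\lesssim\frac1{1+|\xi|},\qquad0\le\Psi(\xi)\le\lambda+5-\log_2(1+|\xi|)\ \text{ for }|\xi|\le2R.
\end{equation}
Enumerate the pairs $(L_j,b_j)$, where $L_j\in J$ is a power of two and $b_j\in L_j\mathbb Z\cap[-5L_j,d+5L_j]$.
There are at most $d$ of them.
Let $Q_j\coloneqq[L_j,2L_j)\times[b_j,b_j+L_j)$, so that $\nu(Q_j)=\frac12$, and
\[
h_j(\ell,b)\coloneqq\one_{[1,2)}\Bigl(\frac\ell{L_j}\Bigr)\Psi\Bigl(\frac{b-b_j}\ell\Bigr)
-\sum_{r=1}^\lambda2^{-r/2}\,\one_{[1,2)}\Bigl(\frac\ell{2^rL_j}\Bigr)\varphi_r\Bigl(\frac{b-b_j}\ell\Bigr).
\]
For $\ell'=2^r\ell$, the functions $\int\varphi_0(b/\ell')u_{\ell,b}\dd b/\ell$ and $2^{-r/2}\int\varphi_r(b/\ell')u_{\ell',b}\dd b/\ell'$
have the same Fourier transform $\mathrm i\,\ell^{1/2}\ell'\vartheta\,\hat U(\ell'\vartheta)^2\,\hat U(\ell\vartheta)/\|U\|^2$.
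Therefore $T_u^*h_j=0$.

We have $|h_j|\lesssim\lambda$, and $h_j$ vanishes outside
$N_j\coloneqq\{L_j\le\ell<2^{\lambda+1}L_j,\ |b-b_j|\le2R\ell\}$.
Each $N_j$ has measure $R^{O(1)}$ and meets $R^{O(1)}$ of the others.
For the unused indices $j\le d'$, set $h_j\coloneqq0$ and $Q_j=N_j\coloneqq\emptyset$.
Let $\Gamma$ be the Gram matrix of the $h_j$ in $L_2(\nu)$.
We can choose $\varepsilon=R^{-O(1)}\le\frac12$ with
\begin{equation}\label{eq:eps}
\varepsilon\sum_j|h_j|\le1,\qquad\varepsilon^2\lambda^2\max_i\sum_j|\Gamma_{ij}|\le1.
\end{equation}

2. Next, we define the first layer.
Let $\kappa\coloneqq(2(1+\eta)\log2)^{-1}<1$ and $\Lambda\coloneqq\kappa/(\delta\varepsilon)$.
Let $D'$ be the integral layer with the atoms $t=(\varepsilon\Pi u_{\ell,b},-e_j)$, $(\ell,b)\in Q_j$, the measure $\nu$ and the threshold $\Lambda$.
It is admissible since $\int\langle t,(x,x')\rangle^2\dd\nu\le2\varepsilon^2\|x\|^2+\|x'\|^2$.
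With $D_B$ and $\lambda_1$ from Theorem~\ref{thm:one} and its proof, set
\[
\Phi_1\coloneqq(1-\delta)\,(D_{\log d}\oplus S_{\lambda_1})+\delta D',\qquad
w_j\coloneqq\kappa\int_{Q_j}\E\,\chi\bigl(\langle t,Y+z\rangle/\Lambda\bigr)\dd\nu.
\]
Then $|w_j|\le1$.
By symmetry, the integrand vanishes where $\langle t,Y\rangle=0$, and thus outside a set of total measure $O(k\log d)$.
Hence $\delta(\E D'(Y+z)-Y)$ has the second component $w/\varepsilon$, and its first component has squared norm $O(k\log d)$.
The shrinkage $S_{\lambda_1}$ estimates $p$ with squared bias $O(k\log d)$ and variance $O(k)$.
Altogether,
\begin{equation}\label{eq:out}
\Phi_1(Y+z)=Y+(0,w/\varepsilon)+n_0+n_1+n_2,
\end{equation}
where $n_0$ is deterministic with $\|n_0\|^2\lesssim k\log d$.
The terms $n_1,n_2$ are centered, $n_1$ is $1$-Lipschitz in $z$ with $\E\|n_1\|^2\lesssim k\log^2d$, and $n_2$ is $\delta$-Lipschitz in $z$.

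3. The second layer $\Phi_2$ has three kinds of atoms.
\begin{itemize}
\item[a)] We take $\bigl(\Pi u_{\ell,b},\,\varepsilon(h_j(\ell,b))_j\bigr)$, $\ell\ge\frac14$, with the measure $\nu$.
The threshold is $\lambda$ for $\ell\le d$ and $0$ for $\ell>d$.
\item[b)] For $\ell<\frac14$, each $\Pi u_{\ell,b}$ is a multiple of some $e_i-e_{i+1}$, where $e_0=e_{d+1}\coloneqq0$.
We merge these vectors into $d+1$ multiples of $(e_i-e_{i+1},0)$ with the same frame operator.
\item[c)] By \eqref{eq:eps}, the matrix $I-\varepsilon^2\Gamma$ is diagonally dominant.
So it is the frame operator of multiples of the vectors $(0,e_j)$ and $(0,e_i-\sgn(\Gamma_{ij})e_j)$, where $i<j$ and $\Gamma_{ij}\ne0$.
\end{itemize}
The atoms in b) and c) carry the counting measure and the threshold $\lambda+2/\varepsilon$.
Since $T_u^*h_j=0$, all atoms together satisfy $\int tt^*\dd\mu=I$. Their norms are at most $\|u\|+1$.

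As $\Phi_2$ is nonexpansive, we may omit $n_0$ from its input \eqref{eq:out}.
For an atom $t$, let $X\coloneqq\langle t,n_1+n_2\rangle$, and let $\Delta$ be its shrunken coefficient minus $\langle t,Y\rangle$.
The error of the output is $\int\Delta\,t\dd\mu$.
Applying Lemma~\ref{lem:gauss} to $n_1$ and $n_2$ separately, we get for large $C$
\begin{equation}\label{eq:noise}
\int\E(|X|-\lambda)_+^2\dd\mu\lesssim e^{-c\lambda^2}k\log^2d+e^{-c\lambda^2/\delta^2}d\lesssim k.
\end{equation}
All but $kR^{O(1)}$ atoms in b) and c) are orthogonal to $Y$ and satisfy $|\Delta|\le(|X|-\lambda)_+$.
For the others, $|\Delta|\le R^{O(1)}+|X|$.
The atoms with $\ell>d$ contribute $O(1)$ to $\int\E\Delta^2\dd\mu$ by \eqref{eq:ends}.
So only the atoms a) with $\ell\le d$ remain.

For them, let $s$ be given by \eqref{eq:field} with $\varsigma=\sgn u$ and $\pi_G=1$.
Since $U$ is even and $\Theta(U)=0$, we have $\theta^\pm(\sgn u,u)=0$.
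By Lemma~\ref{lem:spike} and \eqref{eq:eps},
\[
\Bigl\|\int\lambda s\,t\dd\mu\Bigr\|^2\le\lambda^2\|T_u^*s\|^2+\varepsilon^2\lambda^2\|\Gamma\|\,\|s\|^2\lesssim\lambda^2k\log P+k\log d\lesssim k\log d.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\int_{1/4\le\ell\le d}\E(\Delta+\lambda s)^2\dd\nu\lesssim k\log d.
\end{equation}

4. Put $a\coloneqq T_uy$ and $H\coloneqq\sum_jw_jh_j$.
We always have $|\Delta|\le\lambda+|H|+|X|\le R^{O(1)}+|X|$.
Thus sets of measure $kR^{O(1)}$ can be discarded in \eqref{eq:goal}.
We discard the sets $N_j$ with $p_j\ne0$, the set $E(R,P)$, and all $(\ell,b)$ with $\ell\notin J$ that have a jump point within $R\ell$ of $b$.
At the remaining points,
\[
\Delta=S_\lambda(a+H+X)-a.
\]
If $w_jh_j(\ell,b)\ne0$ at such a point, then a jump point lies within $5L_j$ of $b_j$, and hence within $R\ell$ of $b$.
So, if there is no jump point within $R\ell$ of $b$, then $a=H=s=0$ and \eqref{eq:noise} applies.

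Otherwise, $\ell\in J$ and all jump points within $R\ell$ of $b$ belong to one $P$-regular cluster $G$.
By \eqref{eq:two}, the following holds at all scales in $[\ell/2,2\ell]$ and for all $|\xi|\le2R$ outside a set of length $O(P^{-1/2})$.
If $\xi\notin\supp U$, then $a=0$. If $\xi\in\supp U$, then
\begin{equation}\label{eq:cases}
\begin{aligned}
a\sgn(\alpha_G)&\ge\log^4d&&\text{for a step},\\
a\sgn(\beta_Gu(\xi))&\ge\log^4d&&\text{for a spike},\\
|a|&\lesssim1/P&&\text{for a negligible cluster}.
\end{aligned}
\end{equation}
In \eqref{eq:goal}, the exceptional $\xi$ can be discarded as well.

Every $j$ with $w_jh_j(\ell,b)\ne0$ satisfies $|b_j-t_G|\le6L_j$, and there are at most $13$ such indices for each value of $L_j$.
Consider all $j$ with $|b_j-t_G|\le6L_j$ and $L_j\le\ell<2L_j$.
For them $(\ell,b)\in N_j$, so that $p_j=0$.
Their cells $Q_j$ cover the set of all points of this octave with $\xi\in\supp U$, which has measure $1/\kappa$.
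We have $\Lambda/\varepsilon\le\log^2d$, and $\sgn u$ is odd.
Hence \eqref{eq:cases} shows that the sum of these $w_j$ is $\bar w+O(1/\log d)$,
where $\bar w\coloneqq\sgn\alpha_G$ for a step and $\bar w\coloneqq0$ otherwise.
The terms of $H$ that contain $2^{-r/2}\varphi_r$ have a bounded sum and vanish for $|\xi|>10$.
Together with \eqref{eq:Psi} and $\lambda R\le\log d$, this gives
\begin{equation}\label{eq:H}
H=\bar w\,\Psi(\xi)+O\bigl(1/(1+|\xi|)\bigr).
\end{equation}

5. Let $G$ be a step.
If $\xi\in\supp U$, then $S_\lambda(a+\lambda\bar w)=a$, so that $|\Delta|\le|H-\lambda\bar w|+|X|$.
Otherwise, $|\Delta|\le(|H|+|X|-\lambda)_+$.
In both cases, \eqref{eq:Psi} and \eqref{eq:H} imply
\[
|\Delta|\le\bigl(|X|+O(1)-\log_2(1+|\xi|)\bigr)_+,\qquad\text{and hence}\qquad
\E\Delta^2\lesssim(1+|\xi|)^{-1/\log2}\,\E e^{|X|}.
\]
Since $1/\log2>1$, Lemma~\ref{lem:gauss} shows that the integral over $\xi$ is bounded.

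If $G$ is a spike and $\xi\in\supp U$, then $S_\lambda(a)=a-\lambda s$, so that $|\Delta+\lambda s|\le|H|+|X|$.
In all other cases, $s=0$ and $|\Delta|\le2|a|+|H|+(|X|-\lambda)_+$ with $|a|\lesssim P^{-1}\one_{\supp U}(\xi)$.
The last summand is covered by \eqref{eq:noise}.
By \eqref{eq:H} with $\bar w=0$, the other terms again have a bounded mean square integral over $\xi$.

At each scale there are at most $k+2$ regular clusters, and $\mathrm d\nu=\mathrm d\xi\dd\ell/\ell$.
Integration over $\ell\in J$ yields \eqref{eq:goal}.
\end{proof}

By Lemma~\ref{lem:finite}, additional layers can be chosen uniformly close to the identity.
Together with the minimax lower bound \cite[Thm.~4.1]{GHZ20}, this gives the rate $k\log d$ for every depth $K\ge2$ and $2\le k\le\sqrt d$.

\section{Conclusions}\label{sec:concl}

On piecewise constant signals, passing from an orthogonal matrix to the best Parseval frame improves the risk by a factor of order $\sqrt{\log d}$.
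A second layer gains the same factor again, and further layers can only improve the constant.
This ordering agrees with the experiments in \cite{HHNPSS20}.
However, our constants are large and the frames are highly redundant, so the results do not predict the size of the gain for short signals or the outcome of training.

Several questions remain open.
We do not know how much redundancy is needed for the rate $k\log^{3/2}d$, or how many orthogonal layers are needed for $k\log d$.
Further, the proof of Theorem~\ref{thm:lower} uses that the layer is monotone in the Euclidean inner product.
It does not cover the operators $T^\dagger S_\lambda T$ for non-tight frames, which are proximity operators with respect to a different norm \cite{HHNPSS20}.

\end{document}
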